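# On Measuring the Generalization Error of Differentially Private Algorithms via Out-of-Bag Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless the data alphabet is small, the generalization guarantees implied by differential privacy (DP) do not vanish at a constant privacy budget, and a private algorithm can indeed overfit by a constant. We show that for DP-SGD, and for every adaptive composition of private steps on Poisson minibatches, this overfitting can be measured without a test set or retraining. The estimator weights each training record by the posterior probability that it was never sampled. With $N$ records, about $\kappa$ epochs and order-two Rényi budget $\varepsilon$, its mean squared error is at most $4e^{\varepsilon}(1+\kappa(1+\varepsilon))/N$, for every alphabet, model, distribution and loss in $[0,1]$. A polynomial-time version attains the same rate with no mixing assumption. We also prove that the factor $\kappa$ is necessary up to order $N^{2/5}$ epochs, that the threshold $\varepsilon\approx\log N$ is sharp, and that privacy alone permits no such estimator.

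**Index Terms.** Generalization error, differential privacy, stochastic gradient descent, risk estimation, subsampling.

## I. Introduction

A learning algorithm receives a dataset $S=(Z_1,\dots,Z_N)$, drawn i.i.d. from an unknown distribution $P_Z$ on $\mathcal Z$, and returns a random hypothesis $W\in\mathcal W$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, let $L(w):=\mathbf E_{P_Z}[\ell(w,Z)]$. The generalization error is

$$\mathrm{gen}(W,S):=L(W)-\frac1N\sum_{i=1}^N\ell(W,Z_i).\tag{1}$$

It can be bounded through the mutual information [3], [4] or the maximal leakage [5] between $S$ and $W$. To make such bounds computable, Rodríguez-Gálvez et al. [2] and Liu et al. [1] combine privacy with the method of types. For a permutation-invariant $\varepsilon_0$-DP algorithm with $1/N<\varepsilon_0\le1$, it is shown in [1] that the maximal leakage is at most $(|\mathcal Z|-1)\log(e(N\varepsilon_0+1))$. This is useful when $|\mathcal Z|$ is small compared with $N$. On general alphabets, privacy gives an error of order $\varepsilon_0+N^{-1/2}$ [6], [7]. Recent max-information bounds [8], which also cover Rényi DP, are likewise linear in $N$ at a fixed budget.

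The authors of [1] anticipate sharper results for specific mechanisms. The main such mechanism is DP-SGD [9], and it can overfit by a constant at a constant budget (Remark 1). A tight guarantee for it must therefore determine, from the run at hand, how much overfitting has occurred.

This is an estimation problem. Gastpar et al. [10], [11] identify uniformly tight generalization bounds with estimators of $L(W)$. They show that some algorithms admit none, while sufficiently stable algorithms do. Feldman et al. [12], [13] study the problem for general data-dependent events, and Elder [14] found related obstructions in a Bayesian model. To our knowledge, no distribution-free and dimension-free estimator with vanishing error was known for DP-SGD at a constant budget.

The paper has two parts. Section III constructs such an estimator for all private minibatch algorithms and shows how to compute it. Section IV proves lower bounds. The estimator is a conditional expectation of out-of-bag weights [15], and is also a form of importance-weighted leave-one-out validation [16]. That randomization leaves information for later inference is a theme of [17]. Our contribution to these ideas is the variance bound, its algorithmic version, and the converses.

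### Notation

Spaces are standard Borel, and logarithms are natural unless a base is shown. The vector $a_{-i}$ is $a$ without its $i$th coordinate. We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise matrix product. We use the Schur product theorem: $A,B\succeq0$ implies $A\circ B\succeq0$.

## II. Preliminaries

### A. Minibatch Algorithms

For $b\in\{0,1\}^N$, let $S_b$ be the multiset $\{Z_i:b_i=1\}$.

**Definition 1.** A *minibatch algorithm* with rate $p\in(0,1)$ runs for $T$ steps. At step $t$ it draws fresh independent $\mathrm{Bernoulli}(p)$ bits $b_t=(b_{t1},\dots,b_{tN})$. It then draws $Y_t$ from a density $f_t(\cdot\mid Y^{t-1},S_{b_t})$ with respect to a fixed $\sigma$-finite measure. The output $W$ is a possibly randomized function of the transcript $Y^T$. We set

$$\kappa:=\frac{Tp}{1-p}.$$

For $p\le1/2$, $\kappa$ is within a factor of two of the number of epochs $Tp$. By *DP-SGD* we mean the case

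$$Y_t=\sum_i b_{ti}\,\phi_t(Z_i)+\mathcal N(0,\sigma^2I),\qquad\|\phi_t(z)\|\le1,\tag{2}$$

where the clipped gradient $\phi_t$ may depend arbitrarily on $Y^{t-1}$. This allows nonconvex models, momentum and adaptive step sizes.

### B. Differential Privacy

An algorithm is $\varepsilon_0$-DP if replacing one record changes the probability of each output event by a factor of at most $e^{\varepsilon_0}$. For minibatch algorithms we need only a second-moment notion.

**Definition 2.** A minibatch algorithm has *budget* $\varepsilon=T\log(1+\nu)$ if, for every step, history, batch $B$ and record $z$, the densities $f^0=f_t(\cdot\mid y^{t-1},B)$ and $f^1=f_t(\cdot\mid y^{t-1},B\uplus\{z\})$ satisfy

$$\chi^2\big(f^0\,\big\|\,(1-p)f^0+pf^1\big)\le\nu .$$

One can always take $\nu=p/(1-p)$. By convexity of $1/x$, the left side is also at most

$$p^2\big[(1-p)\chi^2(f^1\|f^0)+p\chi^2(f^0\|f^1)\big].$$

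For DP-SGD we may therefore take $\nu=p^2(e^{1/\sigma^2}-1)$. Then $\varepsilon$ is the value reported by the usual Rényi accountant at order two [18].

**Remark 1.** Let $P_Z$ be uniform on the unit sphere of $\mathbb R^d$. Take $\phi_t(z)=z$, $W=\sum_tY_t$ and $\ell(w,z)=\mathbf 1_{\{\langle w,z\rangle\le0\}}$. Then $L(W)=1/2$. As $d\to\infty$, the expected training loss tends to $\mathbf E\,\Phi(-n/(\sigma\sqrt T))$, where $n\sim\mathrm{Bin}(T,p)$ and $\Phi$ is the standard normal distribution function. For $p=0.01$, $T=5000$ and $\sigma=1$, the generalization error is about $0.26$, whatever the value of $N$.

## III. Out-of-Bag Bounds

A record that is never sampled is a valid test point. However, the expected number of such records is $N(1-p)^T$, which is below one after $\log N$ epochs. We therefore forget the batches and use the posterior probability of never having been sampled.

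Given $(S,Y^T)$, the vectors $b_1,\dots,b_T$ are independent, with laws

$$\pi_t(b)\propto p^{|b|}(1-p)^{N-|b|}f_t(Y_t\mid Y^{t-1},S_b).\tag{3}$$

Define

$$r_{ti}:=\frac{\pi_t(b_i=0)}{1-p},\qquad \omega_i:=\prod_{t=1}^Tr_{ti},\qquad \widehat L:=\frac{\sum_i\omega_i\,\ell(W,Z_i)}{\sum_i\omega_i},\tag{4}$$

with $\widehat L=1/2$ if all weights vanish. Since the training loss is observed, estimating $L(W)$ is the same as estimating (1).

The difficulty is that every weight depends on the whole dataset, and so does $W$. The following lemma controls this dependence. It says that if no coordinate of a random vector is well predicted by the others, then its covariance is the sum of a diagonal part, a positive part with small diagonal, and a bounded part with short rows.

**Lemma 1.** *Let $a\in\mathbb R^N$ be a finitely supported random vector and let $\eta>0$. Put*

$$\hat a_i=\mathbf E[a_i\mid a_{-i}],\qquad v_i=\mathrm{Var}(\hat a_i),\qquad\delta_i=\mathbf E(a_i-\hat a_i)^2+\eta,$$

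*and $\Delta=\mathrm{diag}(\delta_i)$. Then*

$$\mathrm{Cov}(a)+\eta I=\Delta+G+\Delta^{1/2}Q\Delta^{1/2},$$

*where $G$ and $Q$ are symmetric, depend continuously on $(\mathrm{Cov}(a),\Delta)$, and satisfy*

$$G\succeq0,\qquad G_{ii}\le v_i,\qquad -I\preceq Q\preceq I,\qquad\delta_i\sum_jQ_{ij}^2\le2v_i .$$

Appendix A contains the proof. Our main result is the following.

**Theorem 2.** *For every minibatch algorithm with budget $\varepsilon$, every $P_Z$ and every loss in $[0,1]$,*

$$\mathbf E\big(\widehat L-L(W)\big)^2\le\frac{4e^{\varepsilon}\big(1+\kappa(1+\varepsilon)\big)}{N}.\tag{5}$$

*Proof sketch.* Let $g_i=\ell(W,Z_i)-L(W)$. In $\mathbf E(\sum_i\omega_ig_i)^2$, the cross terms would vanish if $\omega_i\omega_j$ were replaced by the rescaled posterior probability that *both* records were never sampled. These pair probabilities form an entrywise product of $T$ matrices. We split each factor by Lemma 1. The positive parts have a favorable sign, by the Schur product theorem. The bounded parts cost $N\kappa e^\varepsilon$ at first order and $N\kappa\varepsilon e^\varepsilon$ at all higher orders together. Appendix B gives the full argument. ∎

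By Markov's inequality, with probability at least $1-\beta$,

$$\big|L(W)-\widehat L\big|\le2\sqrt{\frac{e^\varepsilon(1+\kappa(1+\varepsilon))}{\beta N}}.$$

At a constant budget, this gives a generalization bound that is asymptotically tight for all distributions whenever $\kappa=o(N)$. For the parameters of Remark 1 and $N=10^6$, (5) bounds the root mean squared error by $0.03$. The weights do not involve $\ell$, so the same weights serve for any checkpoint and any bounded metric chosen from the transcript.

The marginals of (3) may be hard to compute, and a Markov chain for $\pi_t$ may mix slowly. Neither obstacle matters, because the batch used in training is already an exact sample from $\pi_t$.

For each $t$ independently, start at $b_t$ and run the Gibbs sampler for $\pi_t$, which repeatedly resamples one uniformly chosen coordinate given the others. Let $\bar r_{ti}$ be the average of $(1-b_i)/(1-p)$ over its first

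$$K:=\lceil25N\kappa(1+\varepsilon)\rceil$$

states. Let $\overline L$ be the estimator (4) with $\bar r_{ti}$ in place of $r_{ti}$.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$\mathbf E\big(\overline L-L(W)\big)^2\le\frac{4e^{\varepsilon}\big(1+\kappa(5+\varepsilon)\big)}{N}.$$

The proof is in Appendix C. The computation takes at most $TK$ likelihood-ratio evaluations. For DP-SGD, an update sets $b_i=1$ with odds

$$\frac p{1-p}\exp\left(\frac{\big\langle Y_t-\sum_{j\ne i}b_j\phi_t(Z_j),\,\phi_t(Z_i)\big\rangle-\frac12\|\phi_t(Z_i)\|^2}{\sigma^2}\right),$$

so it needs only per-record gradients along the original trajectory.

**Remark 2.** To reduce the cost, one may weight only the first $m$ records. Condition on the other records and append their sampling bits to $Y_t$. The budget is unchanged, so both theorems hold with $m$ in place of $N$.

## IV. Lower Bounds

For an algorithm $\mathcal A$ and a loss $\ell$, define

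$$\mathcal E(\mathcal A,\ell):=\inf_{\widetilde L}\sup_{P_Z}\mathbf E\big(\widetilde L-L(W)\big)^2 .$$

The estimator $\widetilde L$ knows $\mathcal A$ and sees $S$, $W$ and all randomness used by $\mathcal A$. As in [11], [14], we bound $\mathcal E$ from below by the expected posterior variance of $L(W)$ under a prior on $P_Z$.

### A. General Private Algorithms

Theorem 2 is not a consequence of privacy alone.

**Theorem 4.** *For every $N$ and $\varepsilon_0\in(0,1]$, there are a finite alphabet, a binary loss and a permutation-invariant $\varepsilon_0$-DP algorithm with $\mathcal E(\mathcal A,\ell)\ge\varepsilon_0^2/1100$.*

Thus, for general private algorithms, no inspection of the data can improve the order $\varepsilon_0$ in [6], [7]. Minibatches alone do not suffice either.

**Corollary 5.** *For every $N$, there are a binary loss and a minibatch algorithm with $\kappa=\lceil\log_22N\rceil$, budget $\varepsilon\le\log4N$, and $\mathcal E(\mathcal A,\ell)\ge1/2200$.*

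Both statements are proved in Appendix D. When $\kappa=N^{o(1)}$, the bound (5) vanishes for $\varepsilon\le(1-\gamma)\log N$ with any fixed $\gamma>0$. The threshold $\log N$ is therefore sharp, including its constant.

### B. DP-SGD

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Suppose that $\mu^2:=Tp^2/\sigma^2\le1$, that $\kappa\ge1$, and that*

$$\kappa^{5/2}+\kappa\log N\le\mu^2N.$$

*Then some algorithm of the form (2) with these parameters, and some binary loss, satisfy $\mathcal E(\mathcal A,\ell)\ge c\kappa/N$.*

Appendix E contains the proof. If also $\sigma\ge1$, then $\varepsilon\le2\mu^2\le2$. In this range Theorems 2 and 6 determine the worst-case root mean squared error for DP-SGD as $\Theta(\sqrt{\kappa/N})$. After $\kappa$ private epochs, the training set is thus as accurate in the worst case as a test set of size about $N/\kappa$.

## V. Concluding Remarks

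We have shown that the population loss of a model trained by a private minibatch algorithm can be estimated from its own training set, with no dependence on the alphabet or the model dimension.

Several questions remain. Our confidence bound is polynomial in $1/\beta$, and we do not know whether a logarithmic dependence is possible. The lower bound stops at order $N^{2/5}$ epochs. The upper bounds use independent Poisson batches, and do not cover shuffling, full-batch training or noise correlated across steps. Finally, the estimate uses the raw data, so publishing it requires a separate privacy analysis.

## Appendix A: Proof of Lemma 1

Let $\Gamma=\mathrm{Cov}(a)+\eta I\succ0$ and $C=\Gamma-\Delta$. The residual $a_i-\hat a_i$ is orthogonal to every function of $a_{-i}$. Hence $C_{ij}=\mathrm{Cov}(\hat a_i,a_j)$ for all $i,j$, including $i=j$. By Cauchy–Schwarz, for every vector $x$,

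$$(Cx)_i^2=\mathrm{Cov}(\hat a_i,x^\top a)^2\le v_i\,x^\top\Gamma x .$$

Taking $x$ to be the $i$th column of $\Gamma^{-1}C$ gives $(C\Gamma^{-1}C)_{ii}\le v_i$.

Put $A=\Delta^{-1/2}C\Delta^{-1/2}$. Then $A\succ-I$, and the last inequality reads

$$\delta_i\big(A^2(I+A)^{-1}\big)_{ii}\le v_i .$$

By spectral calculus, define $G=\Delta^{1/2}(A-I)_+\Delta^{1/2}$ and $Q=\min(A,I)$. For $\lambda>-1$ we have $\lambda=(\lambda-1)_++\min(\lambda,1)$, and

$$0\le(\lambda-1)_+\le\frac{\lambda^2}{1+\lambda},\qquad\min(\lambda,1)^2\le\min\Big\{1,\frac{2\lambda^2}{1+\lambda}\Big\}.$$

These give all the claims, since $\sum_jQ_{ij}^2=(Q^2)_{ii}$. ∎

## Appendix B: Proof of Theorem 2

Append to $Y_T$ any independent seed used to produce $W$. This changes neither (3) nor the budget. Let $\mathcal F_t=\sigma(S,Y^t)$ and $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$. The law $\pi_t$ is $\mathcal F_t$-measurable, and it is the conditional law of $b_t$ given either $\mathcal F_t$ or $\mathcal F_T$.

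Fix $\eta>0$ and put $\bar p=p/(1-p)+\eta$ and $\kappa_\eta=T\bar p$.

**Step 1: one-step estimates.** Let $a_{ti}=(1-b_{ti})/(1-p)$, so that $r_{ti}=\mathbf E_ta_{ti}$. Apply Lemma 1 to $a_t$ under $\pi_t$. This gives $\hat a_{ti}$ and the $\mathcal F_t$-measurable quantities $v_{ti},\delta_{ti},\Delta_t,G_t,Q_t$. Define

$$h_{ti}=r_{ti}^2+v_{ti}=\mathbf E_t\hat a_{ti}^2,\qquad H_t=r_tr_t^\top+G_t,\qquad D_t=\Delta_t^{1/2}Q_t\Delta_t^{1/2},\qquad F_t=H_t+D_t .$$

Then $H_t\succeq0$ and $H_t(i,i)\le h_{ti}$. The entries of $F_t$ are

$$F_t(i,i)=h_{ti},\qquad F_t(i,j)=\mathbf E_t[a_{ti}a_{tj}]\quad(i\ne j),$$

and in particular they are nonnegative.

Given $\mathcal F_{t-1}$ and the bits of $b_t$ other than the $i$th, $Y_t$ has a density $\bar f=(1-p)f^0+pf^1$ as in Definition 2. By Bayes' rule, $\hat a_{ti}=f^0(Y_t)/\bar f(Y_t)$. Therefore

$$\mathbf E_{t-1}h_{ti}\le1+\nu .\tag{6}$$

Since $\mathbf E_{t-1}r_{ti}=1$, it follows that $\mathbf E_{t-1}v_{ti}\le\nu$. Given $\mathcal F_{t-1}$, the $a_{ti}$ are independent with mean $1$ and variance $p/(1-p)$. Together with Cauchy–Schwarz, this gives

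$$\mathbf E_{t-1}\delta_{ti}\le\bar p,\qquad\mathbf E_{t-1}\sqrt{\delta_{ti}v_{ti}}\le\sqrt{\bar p\nu},\qquad\mathbf E_{t-1}F_t(i,j)\le1+\nu\quad\text{for all }i,j.\tag{7}$$

Below, the expectation of a product with one nonnegative factor per step is bounded by applying (6) and (7) backwards in time.

**Step 2: expanding the product.** Let $F=F_1\circ\dots\circ F_T$ and $H=H_1\circ\dots\circ H_T$. Expand $F$ and group the terms by the first two steps at which $D$ is chosen. With all products entrywise,

$$F=H+\sum_sD_s\circ\prod_{u\ne s}H_u+\sum_{s<t}R_{st},\qquad R_{st}=D_s\circ D_t\circ\prod_{u<t,\,u\ne s}H_u\circ\prod_{u>t}F_u .\tag{8}$$

Let $g\in[-1,1]^N$ be any $\mathcal F_T$-measurable vector. Since $D_s+\Delta_s\succeq0$, the Schur product theorem gives

$$g^\top\Big(D_s\circ\prod_{u\ne s}H_u\Big)g\ge-\sum_i\delta_{si}\prod_{u\ne s}h_{ui}.$$

The first sum in (8) thus contributes at least $-N\kappa_\eta e^\varepsilon$ to $\mathbf E[g^\top Fg]$.

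For the second sum, fix $s<t$ and put

$$x_i=\Big(\delta_{si}\delta_{ti}\prod_{u<t,\,u\ne s}h_{ui}\Big)^{1/2}.$$

Use $|g_ig_j|\le1$ and $|H_u(i,j)|\le\sqrt{h_{ui}h_{uj}}$, and then integrate out the steps after $t$ by (7). This yields

$$\mathbf E|g^\top R_{st}g|\le(1+\nu)^{T-t}\,\mathbf E\sum_{i,j}|Q_s(i,j)Q_t(i,j)|\,x_ix_j .$$

By $x_ix_j\le(x_i^2+x_j^2)/2$, symmetry, Cauchy–Schwarz and the row bound of Lemma 1, the sum over $i,j$ is at most

$$\sum_ix_i^2\sum_j|Q_s(i,j)Q_t(i,j)|\le2\sum_i\sqrt{\delta_{si}v_{si}}\,\sqrt{\delta_{ti}v_{ti}}\prod_{u<t,\,u\ne s}h_{ui}.$$

Hence $\mathbf E|g^\top R_{st}g|\le2N\bar p\nu(1+\nu)^{T-2}$. There are at most $T^2/2$ pairs, and $T\nu/(1+\nu)\le\varepsilon$. So these terms total at most $N\kappa_\eta\varepsilon e^\varepsilon$.

Finally, the diagonal of $F$ contributes at most $Ne^\varepsilon$ to $\mathbf E[g^\top Fg]$. We conclude that

$$\mathbf E[g^\top Hg]\le\sum_{i\ne j}\mathbf E[F(i,j)g_ig_j]+NB_\eta,\qquad B_\eta:=e^\varepsilon\big(1+\kappa_\eta(1+\varepsilon)\big).\tag{9}$$

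**Step 3: the cross terms.** For $i\ne j$, conditional independence of the batches gives $F(i,j)=\mathbf E_T\prod_ta_{ti}a_{tj}$. Therefore

$$\mathbf E[F(i,j)g_ig_j]=\mathbf E[g_ig_j\mid i\text{ and }j\text{ are never sampled}].\tag{10}$$

Under this conditioning, $Z_i$ and $Z_j$ are i.i.d. with law $P_Z$ and independent of $W$. So (10) equals $0$ for $g_i=\ell(W,Z_i)-L(W)$, and it equals $1$ for $g_i\equiv1$.

**Step 4: conclusion.** Since $H_t\succeq r_tr_t^\top$, the Schur product theorem gives $H\succeq\omega\omega^\top$. Also $\mathbf E\omega_i=1$. Set

$$\xi_1=\frac1N\sum_i\omega_i\big(\ell(W,Z_i)-L(W)\big),\qquad\xi_2=1-\frac1N\sum_i\omega_i .$$

The two choices of $g$ in (9) give $\mathbf E\xi_1^2\le B_\eta/N$ and $\mathbf E\xi_2^2\le B_\eta/N$. Moreover,

$$\widehat L-L(W)=\xi_1+\xi_2\big(\widehat L-L(W)\big),\qquad|\widehat L-L(W)|\le1 .$$

Thus $\mathbf E(\widehat L-L(W))^2\le4B_\eta/N$. Letting $\eta\to0$ proves (5). ∎

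## Appendix C: Proof of Theorem 3

We keep the notation of Appendix B. Given $\mathcal F_T$, the $T$ chains are independent and stationary. Hence $\mathbf E_T\bar r_t=r_t$, and $M_t:=\mathbf E_T[\bar r_t\bar r_t^\top]$ is $\mathcal F_t$-measurable. By Jensen's inequality for the time average,

$$0\preceq M_t\preceq\mathbf E_t[a_ta_t^\top]\preceq F_t+\Delta_t\preceq H_t+2\Delta_t .\tag{11}$$

We next bound the diagonal of $M_t$, using a standard estimate for reversible chains (cf. [19]). The transition operator $\Pi$ of the sampler is an average of $N$ orthogonal projections in $L^2(\pi_t)$, so $0\preceq\Pi\preceq I$. Only an update of coordinate $i$ changes $a_{ti}$. Hence $e:=a_{ti}-\hat a_{ti}$ equals $N(I-\Pi)a_{ti}$, and

$$\sum_{l=0}^{K-1}\langle e,\Pi^le\rangle=N\langle e,a_{ti}\rangle-N^2\langle(I-\Pi)a_{ti},\Pi^Ka_{ti}\rangle\le N\|e\|^2 .$$

Every term on the left is nonnegative. So the average of $e$ over $K$ states has second moment at most $2N\|e\|^2/K$. Given only $\mathcal F_{t-1}$, this second moment is at most

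$$\gamma:=\frac{2Np}{(1-p)K}\le\frac{0.08}{T(1+\varepsilon)} .$$

By stationarity and (6), the time average of $\hat a_{ti}-1$ has second moment at most $\nu$ given $\mathcal F_{t-1}$. Minkowski's inequality now gives

$$\mathbf E_{t-1}M_t(i,i)\le1+\nu',\qquad\nu':=(\sqrt\nu+\sqrt\gamma)^2 .$$

Using $T\nu/(1+\nu)\le\varepsilon$ again,

$$T\log\frac{1+\nu'}{1+\nu}\le2\sqrt{\varepsilon T\gamma}+T\gamma\le2\sqrt{0.08}+0.08<\log2 .$$

Thus $(1+\nu')^T\le2e^\varepsilon$.

Let $M=M_1\circ\dots\circ M_T$. By telescoping, (11) and the Schur product theorem,

$$M-H=\sum_s\prod_{u<s}M_u\circ(M_s-H_s)\circ\prod_{u>s}H_u\preceq2\sum_s\prod_{u<s}M_u\circ\Delta_s\circ\prod_{u>s}H_u .$$

The right side is diagonal, and its expected trace is at most $4N\kappa_\eta e^\varepsilon$. The weights $\bar\omega_i=\prod_t\bar r_{ti}$ have mean one and therefore satisfy

$$\mathbf E\Big(\sum_i\bar\omega_ig_i\Big)^2=\mathbf E[g^\top Mg]\le\mathbf E[g^\top Hg]+4N\kappa_\eta e^\varepsilon .$$

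Apply (9) and (10), and repeat Step 4 with $B_\eta+4\kappa_\eta e^\varepsilon$ in place of $B_\eta$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 5

Let $\theta=\varepsilon_0/8$ and $\mathcal Z=\{-1,1\}^m$. Draw independent uniform signs $s_1,\dots,s_m$, and let $P_Z$ have independent coordinates with means $s_j\tanh\theta$. Let $U_j$ be the sum of the $j$th coordinates of the records.

The algorithm is the exponential mechanism [20] that outputs $W=j$ with probability proportional to $e^{-2\theta|U_j|}$. Replacing a record changes each weight by a factor of at most $e^{4\theta}$, so it is $\varepsilon_0$-DP.

For $\ell(j,z)=\mathbf 1_{\{z_j=1\}}$, the posterior variance of $L(W)$ is

$$\frac{\tanh^2\theta}{4\cosh^2(\theta U_W)} .$$

Let $\rho$ be the law of a sum of $N$ fair signs. The $U_j$ are i.i.d. with law proportional to $\rho(u)\cosh(\theta u)$. By the law of large numbers, as $m\to\infty$ the law of $U_W$ tends to the one proportional to $\rho(u)\cosh(\theta u)e^{-2\theta|u|}$. Since $\cosh x\le e^{|x|}$,

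$$\lim_{m\to\infty}\mathbf E\frac1{\cosh^2(\theta U_W)}\ge\frac{\sum_u\rho(u)e^{-3\theta|u|}}{\sum_u\rho(u)e^{-\theta|u|}}\ge\frac{\sum_ue^{-3\theta|u|}}{\sum_ue^{-\theta|u|}},$$

where $u$ ranges over $N+2\mathbb Z$. The second inequality is Chebyshev's association inequality, which applies because $\rho(u)$ and $e^{-2\theta|u|}$ are both nonincreasing in $|u|$.

The last ratio is $\tanh\theta/\tanh3\theta$ for even $N$ and $\sinh\theta/\sinh3\theta$ for odd $N$. Both are at least $1/4$. The limiting Bayes risk is thus at least $\tanh^2\theta/16>\varepsilon_0^2/1100$. Taking $m$ large proves Theorem 4.

For Corollary 5, take $p=1/2$ and $T=\lceil\log_22N\rceil$, and let $Y_t$ be the batch itself. Then $\nu=1$ is admissible, so $\varepsilon\le\log4N$ and $\kappa=T$. Apply the mechanism above, with $\varepsilon_0=1$, to the set of records seen. Every record is sampled at least once with probability at least $1/2$, independently of $S$ and the signs. As $m\to\infty$, the records are distinct with probability tending to one. The limiting Bayes risk is therefore at least half the previous one. ∎

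## Appendix E: Proof of Theorem 6

Let $d=\lfloor\kappa\rfloor$, and note that $d\le N$. A constant output with a Bernoulli loss already gives $\mathcal E\ge1/(16N)$, by the classical minimax risk $1/(4(1+\sqrt N)^2)$ for a Bernoulli mean. So we may assume that $d$ exceeds a large absolute constant.

The algorithm will hold lists of candidates for the mean of $P_Z$. It searches for a candidate that the data neither confirm nor exclude.

**Step 1: the prior and the algorithm.** Let

$$\mathcal I=\{\tau\in\mathbb Z:|\tau-\lfloor d/2\rfloor|\le\lceil30\sqrt d\,\rceil\},\qquad J=|\mathcal I|.$$

For large $d$, all elements of $\mathcal I$ are positive. View $\mathbb R^{Jd}$ as $J$ blocks of dimension $d$, indexed by $j$. Draw $X\sim\mathcal N(0,I)$ and let $P_Z=\mathcal N(X/\sqrt N,I)$. With $U=N^{-1/2}\sum_iZ_i$, the vector $X-U/2$ has law $\mathcal N(0,I/2)$ and is independent of $S$.

For each block independently, draw $\tau_j$ uniformly from $\mathcal I$ and put $q_j=2^{\tau_j}$. Draw a list $x_{j1},\dots,x_{jq_j}$ of independent $\mathcal N(0,I_d)$ vectors. With probability $1/2$, *plant* $X_j$ by writing it over a uniformly chosen entry. The lists are part of the algorithm and are known to the estimator.

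Run (2) with $\phi_t(z)=z/\max(\|z\|,R)$, where $R=\sqrt{2Jd}+2\sqrt{\log100N}$, and form

$$V=\frac{R}{Tp\sqrt N}\sum_tY_t .$$

For $x,y\in\mathbb R^d$ and $u>0$, define

$$\lambda(x,y)=2^{d/2}\exp\Big(-\frac{\|y-x\|^2}2+\frac{\|y\|^2}4\Big),\qquad\psi(u)=\min(u,1/u)^2 .$$

Here $\lambda(x,\cdot)$ is the density ratio of $\mathcal N(x,I)$ to $\mathcal N(0,2I)$. Thus $\mathbf E_{x\sim\mathcal N(0,I)}\lambda(x,y)=1$ for every $y$.

Select $(j,l)$ with probability proportional to $\psi(\lambda(x_{jl},V_j)/q_j)$. Output the unit vector $W$, supported on block $j$, in the direction of $x_{jl}-V_j/2$. With $\ell(w,z)=\mathbf 1_{\{\langle w,z\rangle>0\}}$, we have $L(W)=\Phi(\langle W,X\rangle/\sqrt N)$.

**Step 2: a good event.** By Gaussian concentration and a union bound, no record is clipped with probability at least $0.99$. In that case $V=U+\zeta$, where

$$\zeta=\frac1{\sqrt N}\sum_i\Big(\frac{\sum_tb_{ti}}{Tp}-1\Big)Z_i+\mathcal N\Big(0,\frac{R^2}{\mu^2N}I\Big).$$

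The coefficients in parentheses are independent, centered and of variance $1/\kappa$. Since $R^2=O(d^{3/2}+\log N)$, the hypothesis gives

$$\mathbf E\|\zeta_j\|^2\le\frac{2d}\kappa+\frac{dR^2}{\mu^2N}=O(1).$$

Moreover,

$$\log\lambda(X_j,U_j+\zeta_j)-\log\lambda(X_j,U_j)=\langle\zeta_j,X_j-U_j/2\rangle-\|\zeta_j\|^2/4 .$$

This has expected absolute value $O(1)$, because $X-U/2$ is independent of $\zeta$. Finally, $\log\lambda(X_j,U_j)$ has mean $(d/2)\log2$ and variance at most $2d$.

By the Markov and Chebyshev inequalities, there is an absolute constant $C$ such that, with probability at least $1/2$, all of the following hold for $x=X_j$:

1. $|\log_2\lambda(x,U_j)-d/2|\le25\sqrt d$;
2. $\|V_j-U_j\|\le C$ and $|\log\lambda(x,V_j)-\log\lambda(x,U_j)|\le C$;
3. $\|x-U_j/2\|\ge\sqrt d/2$, $\|x\|\le2\sqrt d$ and $\|U_j\|\le2\sqrt d$.

Call an entry $x$ of list $j$ *critical* if it satisfies 1–3 and $\lambda(x,V_j)/q_j\in(1/2,1]$.

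**Step 3: a critical planted entry is selected with constant probability.** Fix $j$ and condition on $(X,S,V)$ such that $X_j$ satisfies 1–3. The list sizes, the planting decisions and the unplanted entries are independent of $(X,S,V)$. For large $d$, exactly one $\tau\in\mathcal I$ gives $\lambda(X_j,V_j)/2^\tau\in(1/2,1]$. So $X_j$ is planted and critical with probability $1/(2J)$. Condition on this event too.

The selection weight of $X_j$ lies in $[1/4,1]$. Since $\psi(u)\le u$, the rest of list $j$ has expected weight at most $1$. For the other lists, summing geometric series gives, for every $u>0$,

$$\sum_{\tau\in\mathbb Z}\psi(u/2^\tau)\le\frac83,\qquad\sum_{\tau\in\mathbb Z}2^\tau\psi(u/2^\tau)\le\frac{22}7u .$$

Apply the first bound to a planted entry and the second to the unplanted ones. Each other list then has expected weight less than $6/J$. The expected total weight is at most $8$, so by Jensen's inequality $X_j$ is selected with probability at least $1/32$. Summing over $j$,

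$$\mathbf P(\text{the selected entry is planted and critical})\ge J\cdot\frac12\cdot\frac1{2J}\cdot\frac1{32}=\frac1{128}.\tag{12}$$

**Step 4: the posterior variance.** Given everything the estimator sees, the law of $X_j$ is proportional to

$$\mathcal N(U_j/2,I/2)+\sum_l\frac{\lambda(x_{jl},U_j)}{q_j}\,\mathrm{Dirac}(x_{jl}).$$

Suppose the selected entry $x$, from list $j$, is critical. This event is determined by the estimator's view. Let $\varpi$ be the posterior probability that $X_j=x$. By condition 2, $\lambda(x,U_j)/q_j\le e^C$, so the Gaussian component has posterior probability at least $e^{-C}\varpi$.

Identify $W$ with its $j$th block. For large $d$, conditions 2 and 3 give

$$\langle W,x-U_j/2\rangle\ge\|x-U_j/2\|-\|V_j-U_j\|\ge\sqrt d/4 .$$

Under the Gaussian component, $\langle W,X_j-U_j/2\rangle$ lies in $[-1,0]$ with probability at least $1/4$. In both cases the argument of $\Phi$ in $L(W)$ lies in $[-2,2]$, where $\Phi'$ is bounded below. We thus have two events, each of posterior probability at least $e^{-C}\varpi/4$, on which the values of $L(W)$ differ by at least a constant multiple of $\sqrt{d/N}$.

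The posterior variance is therefore at least $c'\varpi d/N$ for an absolute $c'>0$. By (12), its expectation is at least $c'd/(128N)$. This is an average over the lists, so some fixed choice of lists has at least this Bayes risk. Since $d\ge\kappa/2$, the theorem follows. ∎
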